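# The Learning Coefficient of Convolutional Reduced Rank Regression in Bayesian Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Replacing each weight of a reduced rank regression model by a finite filter gives a one-dimensional linear convolutional network with one hidden layer. We obtain a closed formula for the maximum pole of its zeta function, for all numbers of channels, filter lengths and strides. We assume that the true network is generic, that its hidden layer is no wider than any layer of the model, and that the prior is positive at it. We also determine the order of the pole, except in one boundary case. There we bound the order and show that it need not be generically constant. Filters of length one give back the theorem of Aoyagi and Watanabe, in which the order is at most two. For longer filters the order can be arbitrarily large. The proof uses recursive blowing-ups in families of vector bundles on the projective line.

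## 1 Introduction

Reduced rank regression passes its input through a small number of linear hidden units. For signals such as multivariate time series, the natural version of the model has a finite filter in place of each weight. Its input-output map is then a product of two polynomial matrices of bounded degree. We call this model *convolutional reduced rank regression*. Its Fisher information matrix is degenerate, so the number of parameters does not govern its Bayesian behaviour.

Let $K(w)$ be the Kullback distance from the true distribution to the model with parameter $w$, and let $\psi$ be the prior density. The zeta function is
$$J(z)=\int K(w)^z\psi(w)\,dw .$$
Write $-\lambda$ for its maximum pole and $m$ for the order of that pole. Under the standard conditions of [15], the average stochastic complexity and the generalization error for $n$ samples satisfy
$$F(n)=\lambda\log n-(m-1)\log\log n+O(1),\qquad G(n)=\lambda/n+o(1/n).$$

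Aoyagi and Watanabe [2] found $\lambda$ and $m$ for reduced rank regression. Aoyagi [1] extended their result to fully connected linear networks of any depth, and Pepin Lehalleur and Rimányi [12] identified $2\lambda$ with a codimension. More recently, Treisman [14] computed the local values at every true parameter of reduced rank regression, and Tian [13] studied the leading constants at the zero target. In all these works the layers are unconstrained matrices.

For convolutional networks, Nagayasu and Watanabe [11] bounded the free energy of nonlinear networks. Kohn, Merkh, Montúfar and Trager [9] studied the function spaces of linear ones through polynomial multiplication. We know of no earlier formula for $\lambda$ that allows several channels and nontrivial filters in both layers. The elimination used in [2] is not available in that case, because dividing by a polynomial pivot destroys the degree bounds.

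In this paper we compute $\lambda$ for generic true filters, over the same range of true ranks as in [2]. We compute $m$ in all but one boundary case. A Fourier transform turns the problem into one about block Hankel matrices, and we treat these by blowing up spaces of extensions of vector bundles. For scalar Hankel matrices such a resolution goes back to Bertram [3]; see also [4, §7]. The link between Hankel blocks and deformations of bundles on the line appears in [5].

## 2 Resolution of singularities

We write $f\lesssim g$ if $f(t)\le Cg(t)$ for $t\ge2$, and $f\asymp g$ if also $g\lesssim f$. *Generic* means outside a proper real algebraic subset.

**Theorem [Hironaka [8]].** *Let $f\ge0$ be a nonzero polynomial on $\mathbb R^d$. There is a proper birational morphism $\mu$ from a nonsingular real variety onto $\mathbb R^d$ with the following properties. It is an isomorphism onto its image outside a simple normal crossing divisor. Locally, up to nonvanishing factors, $f\circ\mu=\prod u_i^{2k_i}$ and $\det d\mu=\prod u_i^{h_i}$, where the $u_i$ are equations of the components of the divisor.*

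It follows [15] that for a zero $w$ of $f$ and every small neighborhood $U$ of $w$,
$$Z(f,w):=\int_U e^{-tf}\asymp t^{-\lambda_w}(\log t)^{m_w-1}.$$
Here $\lambda_w$ is the least ratio $(h_i+1)/2k_i$ occurring at a real point of $\mu^{-1}(w)$, and $m_w$ is the largest number of indices attaining it at one point. For a smooth prior of compact support that is positive at a zero of $K$, we also have
$$\int e^{-tK}\psi\,dw\asymp t^{-\lambda}(\log t)^{m-1}.\tag{1}$$

The next lemma is the usual Bertini argument.

**Lemma 1.** *Let $f(w,\theta)\ge0$ be a nonzero polynomial. For generic $\theta$ and every zero $w$ of $f(\cdot,\theta)$, we have $Z(f(\cdot,\theta),w)\asymp Z(f,(w,\theta))$.*

*Proof.* Resolve $f$. A generic $\theta$ is a regular value of the projection from the resolution and from every intersection of components of the divisor. At each point over such a $\theta$, the $u_i$ and the coordinates of $\theta$ therefore belong to one coordinate system. So the fiber over $\theta$ resolves $f(\cdot,\theta)$, with the same exponents $k_i,h_i$ at every point of $\mu^{-1}(w,\theta)$. Q.E.D.

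We use three standard facts about algebraic vector bundles on $\mathbb P^1$ over $\mathbb R$.

**(V1)** [6] Every bundle is isomorphic to $V_e=\bigoplus_{i=1}^{\nu}\mathcal O(e_i-1)$. The *type* $e\in\mathbb Z^\nu$ is unique up to order. The dimensions of its cohomology groups are $h^0(e)=\sum\max(e_i,0)$ and $h^1(e)=\sum\max(-e_i,0)$. A type is *balanced* if its entries differ by at most one, or equivalently if $H^1(\operatorname{End}V_e)=0$.

**(V2)** [7] A family $(V_s)$ over a smooth variety is *complete* at $s$ if its Kodaira–Spencer map to $H^1(\operatorname{End}V_s)$ is onto. This means that its morphism to the smooth moduli stack of bundles is smooth at $s$. Completeness is an open condition. Every bundle occurs in a complete family, and the generic member of a complete family is balanced. If two families are complete at real points of the same type, they become isomorphic near these points after pulling back along submersions from a common variety, namely their fiber product over the stack.

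**(V3)** [10, §5] Near a point of type $e$, the cohomology of a family is computed, compatibly with base change, by a single matrix of regular functions. After multiplication by invertible matrices, it is the direct sum of an identity block and an $h^1(e)\times h^0(e)$ matrix $T$ vanishing at the point. This *minimal matrix* $T$ is unique up to invertible matrices.

Call $e$ *terminal* if $h^0(e)h^1(e)=0$. Otherwise write $V_e=V_+\oplus V_-$, where $V_+$ collects the $\alpha=\alpha(e)$ summands with $e_i\ge1$, and put
$$\delta(e)=\dim\operatorname{Ext}^1(V_+,V_-)=(\nu-\alpha)h^0(e)+\alpha h^1(e)-\alpha(\nu-\alpha)\ge1.\tag{2}$$
Write $e\to e'$ if there is a non-split extension $0\to V_-\to V_{e'}\to V_+\to0$.

**Lemma 2.** *Let $e$ be non-terminal.*

*(a) If $e\to e'$, then $h^0(e')\le h^0(e)$. In case of equality, $\alpha(e')>\alpha(e)$.*

*(b) If $e\to e'$, then for each $k$ the sum of the $k$ largest entries of $e'$ is at most that of $e$.*

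*(c) Let $e_i\ge1$, $e_j\le0$ and $e_i-e_j\ge2$. If $e'$ is obtained by moving one unit from $e_i$ to $e_j$, then $e\to e'$.*

*Proof.* (a) Since $H^0(V_-)=0$, the space $H^0(V_{e'})$ embeds in $H^0(V_+)$. If they are equal, then $(V_{e'})_+$, which is the subsheaf generated by global sections, maps onto $V_+$. Equal ranks would make this map an isomorphism and split the extension.

(b) The sum in question is $k$ plus the largest degree of a subsheaf of rank $k$. A subsheaf of $V_{e'}$ gives a subsheaf of $V_-\oplus V_+$ of the same rank and degree: take its intersection with $V_-$ and its image in $V_+$.

(c) Coprime binary forms of degrees $1$ and $e_i-e_j-1$ give a non-split sequence
$$0\to\mathcal O(e_j-1)\to\mathcal O(e_j)\oplus\mathcal O(e_i-2)\to\mathcal O(e_i-1)\to0.$$
Add the remaining summands. Q.E.D.

A *chain* from $e$ is a sequence $e\to e'\to\cdots$ ending at a terminal type. By Lemma 2 there are finitely many chains, and every sequence of arrows extends to one.

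Fix $H,L\ge0$. For a matrix $T$ put
$$\Phi_t(T)=\det(I+tT^{\top}T)^{-H/2}\,(1+t\sigma(T)^2)^{-L/2}.$$
Here $\sigma(T)$ is the last of the $\min(k,l)$ singular values of a $k\times l$ matrix, and $\sigma=1$ if $kl=0$. For terminal types set $\delta=L$. The *cost* of a type $e'$ on a chain from $e$, including $e$ itself, is
$$H\bigl(h^0(e)-h^0(e')\bigr)+\delta(e').$$

**Lemma 3.** *Let $c$ be the least cost on the chains from $e$, and let $k$ be the largest number of types of cost $c$ on one chain. Let a family be complete at a real point of type $e$, with minimal matrix $T$. Then for every small neighborhood $U$ of the point,*
$$\int_U\Phi_t(T)\asymp t^{-c/2}(\log t)^{k-1}.$$

*Proof.* Locally, invertible matrices change $\Phi_t$ by bounded factors. Adding an identity block of size $\rho$ multiplies it by $(1+t)^{-H\rho/2}$, again up to bounded factors. By (V2) and (V3), it is therefore enough to treat one complete family for each type.

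We use induction on the length of the longest chain. If $e$ is terminal, then $\Phi_t=(1+t)^{-L/2}$ and the claim holds.

Otherwise take complete families $V_{+,u}$ and $V_{-,u}$ through $V_+$ and $V_-$, with $u$ in the product of their bases and base point $u=0$. For $u$ near $0$, semicontinuity gives
$$H^1(V_{+,u})=H^0(V_{-,u})=\operatorname{Hom}(V_{+,u},V_{-,u})=0.$$
Hence the extensions of $V_{+,u}$ by $V_{-,u}$ form a family with parameters $(u,\xi)$, where $\xi\in\mathbb R^{\delta}$ and $\delta=\delta(e)$. It is complete at $(0,0)$, because the only remaining summand of $H^1(\operatorname{End}V_e)$ is $\operatorname{Ext}^1(V_-,V_+)=0$. Its minimal matrix is the connecting map
$$T(u,\xi):H^0(V_{+,u})\to H^1(V_{-,u}),$$
which is linear in $\xi$.

Blow up along $\{\xi=0\}$ by writing $\xi=\tau\omega$ with $|\omega|=1$. The Jacobian is $\tau^{\delta-1}$, and $\Phi_t(T(u,\xi))=\Phi_{t\tau^2}(T(u,\omega))$.

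Rescaling $\xi$ gives an isomorphic family. So the family is complete at every $(0,\omega)$, and it remains complete when restricted to $|\omega|=1$. The types at the points $(0,\omega)$ are exactly the $e'$ with $e\to e'$. At such a point, $T$ has an identity block of size $h^0(e)-h^0(e')$. By induction and compactness of the sphere, for every small neighborhood $U_0$ of $u=0$,
$$g(t):=\int_{U_0}\int_{|\omega|=1}\Phi_t(T(u,\omega))\,d\omega\,du\asymp t^{-c'/2}(\log t)^{k'-1},$$
where $c',k'$ are defined like $c,k$ with $e$ itself left out. Also $g$ is bounded above and below for bounded $t$.

The required integral is $\int_0^\eta\tau^{\delta-1}g(t\tau^2)\,d\tau$. Its pair of exponents is $(\delta,1)$ if $\delta<c'$, is $(\delta,k'+1)$ if $\delta=c'$, and is $(c',k')$ if $\delta>c'$. In each case this is $(c,k)$. Q.E.D.

## 3 Application to convolutional reduced rank regression models

The model has $M$ input, $H$ hidden and $N$ output channels. Let $p_1\le\dots\le p_M$ and $q_1\le\dots\le q_N$ be balanced sequences of positive integers, with sums $P$ and $Q$. The parameter is $w=(A,B)$, where

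- $A$ is an $H\times M$ matrix of real polynomials in $\zeta$, whose $j$-th column has degree less than $p_j$;
- $B$ is an $N\times H$ matrix of real polynomials in $\zeta$, whose $i$-th row has degree less than $q_i$.

We call $(M,P;H;N,Q)$ the *size* of the model. Writing $(BA)_{ij}=\sum_u C_{iju}\zeta^u$, the output for an input $x=(x_{ju})$ is
$$y_i=\sum_{j,u}C_{iju}x_{ju}+(\text{standard Gaussian noise}).$$

Filters of lengths $p$ and $q$ with stride one correspond to $P=Mp$ and $Q=Nq$. Strides are covered as well. Suppose the first layer has $M_0$ input channels, length $p$ and stride $\ell$. The composite filter is then $B(\zeta^\ell)A(\zeta)$. Sorting the exponents by their residues modulo $\ell$ gives the model above with $M=M_0\min(p,\ell)$ and $P=M_0p$. The stride of the second layer does not change the composite filter.

The true network $(A_0,B_0)$ has the same filter lengths and $r\le H$ hidden channels. Let $w_0$ be the parameter obtained by adding $H-r$ zero rows to $A_0$ and $H-r$ zero columns to $B_0$. We assume that $\psi$ is smooth with compact support and that $\psi(w_0)>0$. We also assume that the second moment matrix of $x$ is finite and positive definite. Then $K$ is a positive definite quadratic form in the coefficients of $BA-B_0A_0$. By (1) we may take
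$$K(w)=\|BA-B_0A_0\|^2,$$
with the Euclidean norm on coefficients.

Put
$$a=P-M,\quad b=Q-N,\quad \Delta=b-a,\quad \kappa=H+r-M-N,\quad D=MN+Mb+Na.$$
The product $BA$ lies in the space $\mathcal C$ of matrices whose $(i,j)$ entry has degree at most $p_j+q_i-2$, and $\dim\mathcal C=D$. Also put
$$R(\rho)=(H+r)\rho+(P-\rho)(Q-\rho)=D+\kappa\rho+(a-\rho)(b-\rho).\tag{3}$$

The known result for filters of length one can be stated as follows.

**Theorem [Aoyagi and Watanabe [2]; see also [14, Theorem A]].** *Let $P=M$, $Q=N$ and $\operatorname{rank}B_0A_0=r$. Then $2\lambda$ is the minimum of $R(\rho)$ over the integers $0\le\rho\le\min(M,N)-r$, and $m$ is the number of minimizers.*

**Main Theorem.** *Let $0\le r\le\min(M,H,N)$, and let $(A_0,B_0)$ be generic.*

*(1) Let $H+r<M+N$. Then*
$$2\lambda=\min\{R(\rho)\mid \rho=0,1,\dots,\min(P,Q)-r\},$$
*and $m\in\{1,2\}$ is the number of minimizers.*

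*(2) Let $H+r\ge M+N$. After exchanging $(M,P)$ with $(N,Q)$ if necessary, assume $\Delta\ge0$. For $1\le j\le M-r$ put*
$$\pi_j=\Bigl\lfloor\frac{P-r+j-1}{M-r}\Bigr\rfloor,\qquad c_j=\Delta+1-2j-\kappa\pi_j .$$
*Then*
$$2\lambda=D-\sum_{j=1}^{M-r}\max(c_j,0).$$

*(a) If $H+r>M+N$, then $m=2$ if some $c_j$ is zero, and $m=1$ otherwise.*

*(b) If $H+r=M+N$ and $r<\min(M,N)$, then $m=1$ when $\Delta\ge2(M-r)$. Otherwise*
$$m=\sum_{j\in\{\lfloor\Delta/2\rfloor,\lceil\Delta/2\rceil\}}(b+1-j-\pi_1-\dots-\pi_j),$$
*where the sum has one term if $\Delta$ is even.*

*(c) If $H+r=M+N$ and $r=\min(M,N)$, then $1\le m\le a+b+1$.*

The exchange in (2) is transposition of $BA$. For $r=0$ there is no genericity condition. For $P=M$ and $Q=N$, all pairs $(A_0,B_0)$ of rank $r$ are equivalent under changes of basis, so the statement contains the whole theorem of [2].

The proof needs four more lemmas. The first two concern $r=0$.

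For a linear form $\xi$ on $\mathcal C$, let $T(\xi)$ be the $P\times Q$ matrix of the bilinear form $(v,v')\mapsto\xi(v'v)$, where $v$ is a row of $A$ and $v'$ is a column of $B$. It consists of Hankel blocks. For standard Gaussian $\xi$ put
$$Y_L(t)=E\,\Phi_t(T(\xi)).$$

**Lemma 4.** *Let $r=0$.*

*(a) The integral of $e^{-tK}$ over any bounded neighborhood of $0$ is $\asymp Y_0(t)$.*

*(b) Let $P\le Q$. The integral of $e^{-tK}$ over a bounded set on which the last row of $A$ has norm at least $\eta>0$ is $\lesssim Y_L(t)$, for every $L$.*

*(c) The order of $Y_L$ is given by Lemma 3 for the type $e^0=(q_1,\dots,q_N,-p_1,\dots,-p_M)$.*

*Proof.* Both $e^{-tK}$ and $\Phi_t(T(\xi))$ are nonincreasing along rays. So the integral over a ball of radius $s\ge1$ is at most $s^d$ times that over the unit ball, where $d$ is the dimension. Hence Gaussian integrals and integrals over bounded neighborhoods of $0$ have the same order. Constant factors in $t$ do not affect this order.

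Let $A,B$ be standard Gaussian, and let $v_1,\dots,v_H$ be the coefficient vectors of the rows of $A$. We have $e^{-tK/2}=E_\xi\, e^{i\sqrt t\,\xi(BA)}$. Averaging over $B$ gives
$$E_B\,e^{-tK/2}=E_\xi\prod_{h=1}^H e^{-t|T(\xi)^\top v_h|^2/2}.$$
Each factor has average $\det(I+tT^\top T)^{-1/2}$ over $v_h$. This proves (a).

If $P\le Q$ and $|v_H|\ge\eta$, the last factor is at most $e^{-t\eta^2\sigma(T)^2/4}\,e^{-t|T^\top v_H|^2/4}$. This proves (b).

For $e^0$ we have $V_+=\bigoplus\mathcal O(q_i-1)$ and $V_-=\bigoplus\mathcal O(-p_j-1)$. Both are balanced, so the extensions of $V_+$ by $V_-$ already form a complete family. Serre duality identifies $\operatorname{Ext}^1(V_+,V_-)$ with $\mathcal C^*$, and the connecting map with $T(\xi)$. This proves (c). Q.E.D.

**Lemma 5.** *Let $r=0$ and $L>D$.*

*(a) Let $\kappa<0$ and $P\le Q$. Then $Y_0\lesssim t^{-c/2}(\log t)^{k-1}$, where $c$ is the minimum of $R$ on $\{0,\dots,P\}$ and $k$ is the number of minimizers. If $M=1$, the same bound holds for $Y_L$ with the range $\{0,\dots,P-1\}$.*

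*(b) Let $\kappa\ge0$ and $\Delta\ge0$. Then $Y_0\asymp t^{-\lambda}(\log t)^{m-1}$, with $\lambda,m$ as in Main Theorem (2). If $M=1$, then $Y_L\lesssim t^{-D/2}$ for $\kappa>0$, and $Y_L\lesssim t^{-D/2}(\log t)^a$ for $\kappa=0$.*

*Proof.* To a type $e$ on a chain from $e^0$ attach the pair
$$\rho=Q-h^0(e)=P-h^1(e),\qquad j=\alpha(e)-N.$$
By Lemma 2(a), different types on one chain have different pairs. Put $\phi(j)=p_1+\dots+p_j$, with $\phi(j)=0$ for $j\le0$. Lemma 2(a),(b) and the inequality $\alpha\le h^0$ show that a non-terminal type satisfies
$$j\le M-1,\qquad \phi(j)\le\rho\le\min(b-j,\,P-1).\tag{4}$$
By (2), its cost is
$$\Gamma(\rho,j)=D+\kappa\rho+j(j-\Delta).$$
Note that $\Gamma(\rho,b-\rho)=R(\rho)$. For $Y_0$, a terminal type costs $H\min(P,Q)$. For $Y_L$ it costs more than $\Gamma(0,0)=D$, so it can be ignored.

(a) If $b-j<P$, then $\Gamma(\rho,j)\ge R(b-j)$, with equality only for $\rho=b-j$. If $b-j\ge P$, then
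$$\Gamma(\rho,j)>\Gamma(P,j)=HP+(M-j)(b-j-P)\ge HP=R(P).$$
The terminal type costs $R(P)$. So every cost is at least $c$, and each minimizer of $R$ accounts for at most one type of cost $c$ on a chain. This proves the bound for $Y_0$.

Now let $M=1$, so that $a=P-1$ and $j\le0$. Only the case $b-j\ge P$, that is $j<\Delta$, needs a new estimate. There
$$\Gamma(\rho,j)\ge D+\kappa a=R(a),$$
with equality only at $(a,0)$. That pair falls under this case only if $\Delta>0$. But then (4) excludes $(a,\Delta)$, the other pair attached to $R(a)$. This proves the bound for $Y_L$.

(b) Here $\pi_j=p_j$. For $0\le j\le M$ put
$$g(j)=\Gamma(\phi(j),j)=D-c_1-\dots-c_j.$$
The $c_j$ strictly decrease, so $\min g=D-\sum\max(c_j,0)$. There are two minimizers if some $c_j$ vanishes, and one otherwise. The costs compare with $g$ as follows.

- A non-terminal type with $j<0$ costs more than $D$.
- A non-terminal type with $j\ge0$ costs at least $g(j)$, with equality exactly when $\kappa(\rho-\phi(j))=0$.
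- For $Y_0$, the terminal type costs either $HP=g(M)$ or $HQ=\Gamma(Q,-N)>D$.

Together with (4), these statements give the claims about $Y_L$. For $Y_0$ it remains to find one chain through all the pairs that can have cost $\min g$.

A type has an entry at least $2$ whenever $\rho+j<b$. By Lemma 2(c), if the type is non-terminal we may move a unit from that entry to any nonpositive entry. This increases $\rho$ by one if the receiving entry is negative. It increases $j$ by one if the receiving entry is zero.

In this way raise $-p_1$ to $1$, then $-p_2$ to $1$, and so on, for as long as possible. Call this the basic sequence. Since $\phi(j)\le a+j$, it reaches

- the pair $(\phi(j),j)$, if $2j\le\Delta$ and $0\le j<M$;
- the pair $(\phi(j),j-1)$, if $2j\le\Delta+1$ and $1\le j\le M$. For $j=M$ this is a terminal type of cost $g(M)$.

If $\kappa>0$, every minimizer of $g$ has $2j\le\Delta$. So the basic sequence realizes all minimizers, which proves the claim.

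Let $\kappa=0$. There are three cases.

If $\Delta\ge2M$, the only minimizer is $M$. The basic sequence realizes it, and $m=1$.

If $\Delta=2M-1$, the basic sequence passes through all pairs $(\rho,M-1)$ with $\phi(M-1)\le\rho\le P=b-M+1$, the last one being terminal. By (4) no chain has more types of least cost. Their number is the stated sum, whose term for $j=M$ is zero.

If $\Delta\le2M-2$, put $j_0=\lfloor\Delta/2\rfloor$. By (4), the possible pairs of least cost are
$$j\in\{\lfloor\Delta/2\rfloor,\lceil\Delta/2\rceil\},\qquad\phi(j)\le\rho\le b-j.$$
They are non-terminal, since $b-j_0\le P-1$. For even $\Delta$, follow the basic sequence to $(\phi(j_0),j_0)$, and afterwards move units only to negative entries. For odd $\Delta$, follow it to $(\phi(j_0+1),j_0)$, where one entry is zero. Then alternately raise this entry to $1$ and move that unit on to a negative entry, which gives
$$(\rho,j_0)\to(\rho,j_0+1)\to(\rho+1,j_0).$$
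In both cases the chain meets all the listed pairs, and their number is the stated sum. Q.E.D.

To treat $r>0$, put $\mathcal E=\bigoplus\mathcal O(1-p_j)$ and $\mathcal F=\bigoplus\mathcal O(q_i-1)$. We regard the layers as maps $A:\mathcal E\to\mathcal O^H$ and $B:\mathcal O^H\to\mathcal F$, so that $\mathcal C=\operatorname{Hom}(\mathcal E,\mathcal F)$.

**Lemma 6.** *For $k<M$, a generic map $\mathcal E\to\mathcal O^k$ is onto. Its kernel $\mathcal E'$ is the bundle of the same form as $\mathcal E$ with $(M-k,P-k)$ in place of $(M,P)$. For $\mathcal G=\mathcal O$ and $\mathcal G=\mathcal F$, the sequence*
$$0\to\operatorname{Hom}(\mathcal O^k,\mathcal G)\to\operatorname{Hom}(\mathcal E,\mathcal G)\to\operatorname{Hom}(\mathcal E',\mathcal G)\to0\tag{5}$$
*is exact. Dually, for $k<N$, a generic map $\mathcal O^k\to\mathcal F$ is injective, and its cokernel $\mathcal F'$ has the form of $\mathcal F$ with $(N-k,Q-k)$ in place of $(N,Q)$. For $k=N$ it is injective, and its cokernel $\mathcal F'$ is a torsion sheaf of length $b$.*

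*Proof.* At each complex point of $\mathbb P^1$, the map can take any $k\times M$ matrix as its value. Matrices of rank less than $k$ have codimension at least two. So a generic map is onto everywhere. The sequence (5) is exact because $H^1(\mathcal G)=0$.

Up to sign, the Kodaira–Spencer map of the family of kernels is
$$\operatorname{Hom}(\mathcal E,\mathcal O^k)\to\operatorname{Hom}(\mathcal E',\mathcal O^k)\to\operatorname{Ext}^1(\mathcal E',\mathcal E').$$
The first arrow is onto by (5). No summand of $\mathcal E'$ has degree above the largest degree in the balanced bundle $\mathcal E$. Hence $\operatorname{Ext}^1(\mathcal E',\mathcal E)=0$, and the second arrow is onto. By (V2) the generic kernel is balanced. It has rank $M-k$ and degree $-a$, as claimed.

Transposition gives the case $k<N$. For $k=N$, the determinant is a nonzero binary form of degree $b$. Q.E.D.

**Lemma 7.** *Let $\mathcal T=\{B_0X+YA_0\}\subset\mathcal C$, where $X,Y$ have the shapes of $A_0,B_0$. Let $A',B'$ be the last $H-r$ rows of $A$ and columns of $B$. For generic $(A_0,B_0)$,*
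$$Z(K,w_0)\asymp t^{-\dim\mathcal T/2}\int\exp\bigl(-t\|B'A'\bmod\mathcal T\|^2\bigr)\,dA'dB',\tag{6}$$
*where the integral is over a bounded neighborhood of $0$.*

*Proof.* By Lemma 1 we may treat $A_0,B_0$ as variables. Let $A_1,B_1$ be the first $r$ rows of $A$ and columns of $B$. Put $X=A_1-A_0$ and $Y=B_1-B_0$. Then
$$BA-B_0A_0=B_0X+YA_1+B'A',$$
and $(X,Y,A',B',A_1,B_0)$ is a linear coordinate system. Apply Lemma 1 again, now with $\theta=(A_1,B_0)$. Its value at $w_0$ is the generic pair $(A_0,B_0)$. We are left with $\|B_0X+YA_0+B'A'\|^2$ at the origin, with $A_0,B_0$ fixed. The expression inside the norm is affine in $(X,Y)$, and integrating these variables gives (6). Q.E.D.

**Proof of Main Theorem.** By (1) and compactness, it is enough to bound $Z(K,w)$ from above at every zero $w$, and to bound $Z(K,w_0)$ from below.

We shall reduce to zero-target models of size
$$(M-k,\,P-k;\ H+r-k-l;\ N-l,\,Q-l).$$
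Such a model has the same $a,b,\Delta,\kappa$ as the given one. Write $D'$ for its value of $D$. By (3), its function $R$ is the given one minus $D-D'$.

*Upper bound.* In case (1), which is symmetric under transposition, we arrange that $P\le Q$. In case (2) we have $\Delta\ge0$.

First let $r<M$. Applying Lemma 1 with $\theta=(A_0,B_0)$ and then with $\theta=A_0$, we may treat $B_0$ as a variable while $A_0$ stays fixed. Let $\mathcal E'=\ker A_0$. By (5), integration over $B_0$ gives
$$\int e^{-t\|BA-B_0A_0\|^2}dB_0\lesssim t^{-rQ/2}\exp\bigl(-c\,t\|B\,(A|_{\mathcal E'})\|^2\bigr)$$
for some $c>0$, and the linear map $A\mapsto A|_{\mathcal E'}$ is onto. So Lemma 4(a) gives
$$Z(K,w)\lesssim t^{-(D-D')/2}\,Y_0(t)\quad\text{for the size }(M-r,P-r;H;N,Q),$$
where $D-D'=rQ$. The first-layer filter lengths of this model are $\pi_1,\dots,\pi_{M-r}$. Lemma 5 now gives the required upper bound in cases (1), (2a) and (2b).

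In case (2c) it gives the required $\lambda$, with the number displayed in (2b) as a bound for $m$. Since $\pi_j\ge1$, that number is at most $a+1$ for even $\Delta$, and at most $2a+2\le a+b+1$ for odd $\Delta$.

Next let $r=M$. By Lemma 1 we may fix only the first $M-1$ rows of $A_0$, and treat its last row and $B_0$ as variables. The kernel $\mathcal E'$ of the fixed rows is a line bundle. The last row does not vanish on it, because $\det A_0\ne0$.

Integrate over the first $M-1$ columns of $B_0$ as before. The last row of $A_0$ and the last column of $-B_0$ then act as one more hidden channel. Since $a+1\le Q$, Lemma 4(b) gives
$$Z(K,w)\lesssim t^{-(D-D')/2}\,Y_L(t)\quad\text{for the size }(1,a+1;H+1;N,Q).$$
The statements for $M=1$ in Lemma 5 give the required bound. In case (1), note that the resulting range is $0\le\rho\le a=P-r$.

*Lower bound in case (1).* Let $\hat A$ and $\hat B$ be the $H\times P$ and $Q\times H$ matrices of coefficients of $A$ and $B$. The product $BA$ is a linear function of $\hat B\hat A$. Hence
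$$K\le C\|\hat B\hat A-\hat B_0\hat A_0\|^2,$$
and $\hat B_0\hat A_0$ has rank $r$ generically. The theorem of Aoyagi and Watanabe for $P$ inputs and $Q$ outputs gives the required lower bound.

*Lower bound in case (2).* For fixed $A'$, the map $B'\mapsto B'A'\bmod\mathcal T$ is linear of rank at most $D-\dim\mathcal T$. So (6) gives $Z(K,w_0)\gtrsim t^{-D/2}$. This settles the case $r=M$.

Let $r<M$, and put $\mathcal E'=\ker A_0$ and $\mathcal F'=\operatorname{coker}B_0$. From (5) and $\operatorname{Ext}^1(\mathcal E',\mathcal O)=0$ we get
$$\mathcal C/\mathcal T=\operatorname{Hom}(\mathcal E',\mathcal F').$$
The class of $B'A'$ is the composite $\mathcal E'\to\mathcal O^{H-r}\to\mathcal F'$. Both factors range over all such maps, by (5) and $H^1(\mathcal O)=0$.

If $r<N$, then (6) becomes
$$Z(K,w_0)\asymp t^{-(D-D')/2}\,Y_0(t)\quad\text{for the size }(M-r,P-r;H-r;N-r,Q-r),$$
and Lemma 5(b) gives the claim.

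Finally let $r=N<M$. Then $\mathcal F'$ has length $b$, so $\dim\mathcal C/\mathcal T=(M-r)b$. Suppose $u_1$ of the $\pi_j$ equal $\pi:=\pi_1$, and the remaining $u_2$ equal $\pi+1$. We omit the second group if it is empty. The coefficients of $A'|_{\mathcal E'}$ form free matrices $X_l$ of size $h_l\times u_l$, where
$$h_1=(H-r)\pi,\qquad h_2=(H-r)(\pi+1).$$
Since $H-r=\kappa+M-r$, we have $h_l\ge u_l$.

Up to bounded factors, the squared norm in (6) is $\sum_l\|S_l(B')X_l\|^2$, where $S_l(B')$ is a $b\times h_l$ matrix linear in $B'$. Take singular value decompositions of the $X_l$. The sum becomes $\sum_{l,i}\sigma_i(X_l)^2f_{li}(B')$, where each $f_{li}$ is a nonnegative quadratic form of rank at most $b$ and bounded norm.

As in Lemma 4 we may use Gaussian measures. Integrate over $B'$, using $\det(I+S+S')\le\det(I+S)\det(I+S')$ for positive semidefinite $S,S'$. The integral in (6) is then
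$$\gtrsim\prod_l E\det(I+tX_l^\top X_l)^{-b/2}.$$
If $b=0$ this product is $1$, as required. Otherwise, by Lemma 4(a), the $l$-th factor is the zero-target integral of ordinary reduced rank regression with $u_l$ inputs, $b$ hidden units and $h_l$ outputs. By the theorem of Aoyagi and Watanabe, twice its exponent is
$$u_lb-\sum_{i=1}^{u_l}\max(b-h_l+u_l+1-2i,\,0),$$
and it carries a logarithm exactly when one of the numbers $b-h_l+u_l+1-2i$ vanishes. Since $(M-r)\pi-u_1=a$, these numbers are $c_i$ for $l=1$ and $c_{u_1+i}$ for $l=2$. Substituting into (6) gives the required lower bound. Q.E.D.

## 4 Discussion and Conclusion

We have computed the maximum pole for convolutional reduced rank regression at generic true filters of rank $r\le\min(M,H,N)$. The answer changes form at $H+r=M+N$. Below this value, the model has the same $\lambda$ and $m$ as ordinary reduced rank regression with $P$ inputs and $Q$ outputs. Above it, the convolutional structure can lower $\lambda$.

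For example, let $M=N$, let all filters have length $p$, and let $r<M$. Then:

| | $2\lambda$ | $m$ |
|---|---|---|
| $H+r<2M$ | $M^2p^2-\lfloor(2Mp-H-r)^2/4\rfloor$ | $1$ if $H+r$ is even, $2$ if odd |
| $H+r=2M$ | $M^2(2p-1)$ | $M(p-1)+1$ |
| $H+r>2M$ | $M^2(2p-1)$ | $1$ |

At the critical width, the coefficient of $\log\log n$ in the stochastic complexity grows linearly with the filter length. In ordinary reduced rank regression its size is at most one.

Two features of the statement cannot be avoided.

First, genericity is needed. Take $M=H=N=r=1$, $P=Q=2$ and $A_0=B_0=\zeta$. Locally, $K$ is comparable to $u_1^2+u_2^2+u_3^4$. So $\lambda=5/4$, whereas the generic value is $3/2$.

Second, in case (2c) the order need not be determined by the size and $r$. Take $M=r=1$, $H=N=2$ and filters of length $3$, so that $\lambda=5$. Put $\Bbbk=\mathbb R[\zeta]/(A_0)$. In (6), $\dim\mathcal T=8$ and the bilinear map is multiplication in $\Bbbk$. In the other direction, integrating over $B_0$ bounds $Z(K,w)$ by $t^{-3}$ times the integral for the product $\Bbbk^{2\times2}\times\Bbbk^2\to\Bbbk^2$. The two bounds agree. They give $m=3$ if $A_0$ has two real roots, where $\Bbbk=\mathbb R^2$, and $m=2$ if it has none, where $\Bbbk=\mathbb C$.

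We have not determined the exact order in case (2c) in general. Non-generic true filters, true networks with $r>\min(M,N)$, deeper convolutional networks and multidimensional signals also lie outside the Main Theorem.

## References

[1] M. Aoyagi, Consideration on the learning efficiency of multiple-layered neural networks with linear units, *Neural Networks* 172 (2024), 106132.

[2] M. Aoyagi and S. Watanabe, Stochastic complexities of reduced rank regression in Bayesian estimation, *Neural Networks* 18 (2005), 924–933. Conference version in Proc. ISITA 2004.

[3] A. Bertram, Moduli of rank-2 vector bundles, theta divisors, and the geometry of curves in projective space, *J. Differential Geom.* 35 (1992), 429–469.

[4] N. Budur and A.-K. Doan, Deformations with cohomology constraints: a review, arXiv:2311.08052.

[5] D. Eisenbud and F.-O. Schreyer, Relative Beilinson monad and direct image for families of coherent sheaves, *Trans. Amer. Math. Soc.* 360 (2008), 5367–5396.

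[6] M. Hazewinkel and C. F. Martin, A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line, *J. Pure Appl. Algebra* 25 (1982), 207–211.

[7] J. Heinloth, Lectures on the moduli stack of vector bundles on a curve, in *Affine Flag Manifolds and Principal Bundles*, Birkhäuser, 2010.

[8] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, *Ann. of Math.* 79 (1964), 109–326.

[9] K. Kohn, T. Merkh, G. Montúfar and M. Trager, Geometry of linear convolutional networks, arXiv:2108.01538.

[10] D. Mumford, *Abelian Varieties*, Oxford University Press, 1970.

[11] S. Nagayasu and S. Watanabe, Free energy of Bayesian convolutional neural network with skip connection, arXiv:2307.01417.

[12] S. Pepin Lehalleur and R. Rimányi, Geometry of the fibers of the multiplication map of deep linear neural networks, arXiv:2411.19920.

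[13] J. Tian, Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian, arXiv:2611.22414.

[14] Z. Treisman, Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression, arXiv:2612.21638.

[15] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.
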